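# Worst-Case Cost of Temporally Robust Control Design: Lower Bounds and Matching Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many integer variables, and how much time, are needed to satisfy a signal temporal logic specification with a prescribed temporal robustness. Rodionova, Lindemann, Morari and Pappas encoded synchronous and asynchronous temporal robustness as mixed-integer linear programs and found the synchronous notion cheaper. We show that in the worst case over specifications the order is reversed.

Consider discrete time, $L$ linear predicates, a horizon $H\to\infty$ and a fixed required left robustness $r$. The synchronous constraint needs $(1-o(1))LH$ integer variables in any mixed-integer convex encoding. For the asynchronous constraint with $r\ge4$, the optimal number is $(\log_2\Lambda_r+o(1))LH$, where $\Lambda_r\in(1,2)$ solves $\Lambda^{r+1}(\Lambda-1)^2=\Lambda^2+1$. This constant decays like $2\log_2 r/r$, and an encoding of polynomial size attains it. For negation-free specifications we determine the constant for every $r\ge1$ and show, under the Strong Exponential Time Hypothesis, that it is also the optimal exponent of the running time.

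Finally, for linear systems with polytopic constraints, asynchronous design takes polynomial time when $L$ and $H/r$ are bounded. Synchronous design is NP-hard already for $L=1$ and $H=3r$.

## 1 Introduction

A plan for a time-critical system should remain correct when events occur earlier or later than scheduled. Signal Temporal Logic (STL) [4] expresses the timing requirements, and *temporal robustness* [3] measures the slack with which a trajectory meets them.

Rodionova, Lindemann, Morari and Pappas [1] developed two such measures. The *synchronous* robustness $\eta$ concerns a common shift of all predicates. The recursively defined *asynchronous* robustness $\theta$ certifies tolerance to independent shifts. They maximize each by Mixed-Integer Linear Programming (MILP). For a formula $\varphi$ with $L$ predicates and horizon $H$, their encodings have $O(LH)$ binary variables for $\eta$ and $O((L+|\varphi|)H)$ for $\theta$. From these counts and their experiments, they conclude that the stronger guarantee of $\theta$ comes at a higher computational cost.

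In this paper we determine how far the two encodings can be improved. The synchronous encoding is essentially optimal, whereas the asynchronous one can be made much smaller than any synchronous encoding. The reason is that the design problem of [1] includes a required margin $r$, and the constraint $\theta\ge r$ depends only on the long stretches of time on which a predicate keeps its value. There are few ways to arrange such stretches. We count the arrangements and prove that their logarithm gives the number of integer variables needed.

### 1.1 Related Work

Encodings of STL with one binary variable per predicate and time step go back to [5, 6]. Kurtz and Lin [7] reduce the count for many formulas by encoding each disjunction with the logarithmic method of Vielma and Nemhauser [8]. The method of [13] searches over the implicants of the unrolled formula instead. These works concern Boolean satisfaction and spatial robustness.

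Temporal robustness was encoded in [1, 2], and a two-sided variant in [9]. Yu, Yin and Lindemann [10] enforce tolerance to shifts of individual agents. Verhagen, Lindemann and Tumova [11] gain speed by using Bézier segments of variable duration, which gives a sound under-approximation for a fragment of STL. Karakai and Lindemann [12] encode joint spatial and temporal margins, one temporal level at a time. We know of no earlier lower bound for encodings of temporal robustness, and of no exact encoding for arbitrary formulas whose binary count per time step tends to zero as the margin grows.

That slowly varying signals simplify metric temporal logic is a familiar theme; see [15]. Here no bound on variability is assumed. Our counts resemble the capacities of run-length-limited codes [16], and one of our encodings uses Cover's enumerative coding [17]. The lower bounds on integer variables apply the midpoint lemma of Lubin, Zadik and Vielma [14]. Our contribution there is the construction of the signals to which it is applied.

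### 1.2 Contributions and Paper Outline

All results concern left robustness in discrete time. Except in the case study, the lower bounds are worst-case over formulas.

- We show that $\eta\ge r$ requires $L(H-r+1)-O(\log(LH+1))$ integer variables. This holds even if the encoding may also accept non-robust satisfying signals.
- We determine the optimal number for $\theta\ge r$ up to an additive $O(\log(LH+1))$, for all formulas when $r\ge4$ and for negation-free formulas when $r\ge1$.
- We give a simple block encoding that is asymptotically optimal as $r$ and $H/r$ grow. In that regime, accepting non-robust satisfying signals saves at most a factor of two.
- We separate the running times of the two design problems. For negation-free formulas and fixed $L$ and $r$, we find both exponents under the Strong Exponential Time Hypothesis.

Section 2 gives the background, and Section 3 introduces patterns of long runs. Section 4 states the lower bounds and Section 5 the encodings. Section 6 treats running time, Section 7 is a case study, and Section 8 concludes. Proofs are in the appendices.

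## 2 Background on Signal Temporal Logic and Temporal Robustness

Throughout, $[a,b]$ is an interval of integers, logarithms have base two, and time runs over $[0,H]$. The predicates are $p_k:=(\mu_k(x)\ge0)$ for $k\in[1,L]$, with $\mu_k$ affine. A formula sees a trajectory only through the values $y_{k,t}:=\mu_k(x_t)$. As usual for big-$M$ encodings, we take these values to be bounded. After rescaling, a *signal* is a point of $Y:=\{y\in\mathbb R^{L\times(H+1)}:\|y\|_\infty\le1\}$.

### 2.1 Signal Temporal Logic

Formulas are given by
$$\varphi::=\top\mid p_k\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2,\qquad 0\le a\le b,$$
with $\vee,\Diamond,\Box$ derived as usual. We write $\bigcirc^t$ for $\Diamond_{[t,t]}$. The length $\operatorname{len}(\varphi)$ is the largest sum of upper bounds $b$ along a branch of the formula, and we always assume $\operatorname{len}(\varphi)\le H$.

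A formula is *positive* if every predicate occurs under an even number of negations. This includes the negation-free formulas built with $\wedge,\vee,\mathcal U,\Diamond,\Box$.

The characteristic function has $\chi_\top=1$, and $\chi_{p_k}(y,t)$ equals $1$ if $y_{k,t}\ge0$ and $-1$ otherwise. It extends to all formulas by the following rules with $v=\chi$:
$$
\begin{gathered}
v_{\neg\varphi}=-v_\varphi,\qquad v_{\varphi_1\wedge\varphi_2}=\min(v_{\varphi_1},v_{\varphi_2}),\\
v_{\varphi_1\mathcal U_{[a,b]}\varphi_2}(y,t)=\max_{t'\in t+[a,b]}\min\Big(v_{\varphi_2}(y,t'),\min_{t\le t''<t'}v_{\varphi_1}(y,t'')\Big).
\end{gathered}\tag{1}
$$

**Definition 2.1 (Temporal robustness [1]).** The left synchronous robustness is
$$\eta_\varphi(y,0):=\chi_\varphi(y,0)\cdot\max\{\tau\in[0,H-\operatorname{len}(\varphi)]:\chi_\varphi(y,\cdot)\text{ is constant on }[0,\tau]\}.$$
The left asynchronous robustness is obtained from $\theta_\top:=+\infty$ and
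$$\theta_{p_k}(y,t):=\chi_{p_k}(y,t)\cdot\max\{\tau\in[0,H-t]:\chi_{p_k}(y,\cdot)\text{ is constant on }[t,t+\tau]\}$$
by the rules (1) with $v=\theta$.

These are the finite-horizon versions of $\eta^+$ and $\theta^+$ in [1]. For $\vartheta\in\{\eta,\theta\}$ and an integer $r\ge1$, put
$$S^\vartheta_r(\varphi):=\{y\in Y:\vartheta_\varphi(y,0)\ge r\}.$$
Let $S_0(\varphi)=S_0^\theta(\varphi)$ be the set of signals with $\chi_\varphi(y,0)=1$. By [1, Section 4], $S_r^\theta(\varphi)\subseteq S^\eta_r(\varphi)\subseteq S_0(\varphi)$.

**Example 1.** Let $p_k$ say that agent $k$ is at a post, and let
$$\varphi_{\rm sur}:=\Box_{[0,H-r]}(p_1\vee p_2).$$
If the agents take turns at every step, then $\eta=r$ but $\theta=0$. For $\theta\ge r$, every $r+1$ consecutive samples must be covered by a single agent.

### 2.2 Problem Formulation

**Problem 1 (Temporally robust control synthesis [1]).** Given $\varphi$, $\vartheta\in\{\eta,\theta\}$, an initial state $x_0$ and an integer $r\in[1,H]$, maximize $\vartheta_\varphi(y,0)$ subject to
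$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in X,\qquad u_t\in U,\qquad y\in S^\vartheta_r(\varphi),$$
where $X$ and $U$ are polytopes.

Of these constraints, only the last calls for integer variables.

**Definition 2.2 (Encoding).** An encoding of $S\subseteq Y$ with $d$ integer variables is a convex set $C\subseteq Y\times\mathbb R^q\times\mathbb R^d$, for any $q$, such that
$$S=\{y:(y,v,\zeta)\in C\text{ for some }v\in\mathbb R^q,\ \zeta\in\mathbb Z^d\}.$$
Let $D_\vartheta(L,H,r)$ be the least $d$ that suffices to encode $S_r^\vartheta(\varphi)$ for every $\varphi$. Define $D^{\rm pos}_\vartheta(L,H,r)$ likewise for positive formulas.

The lower bounds therefore allow unbounded integers, nonlinear convex constraints and any number of continuous variables. The upper bounds use *compact MILPs*, in which the integer variables are binary and the linear constraints can be written down in time polynomial in $|\varphi|$, $L$ and $H$. Since $\neg p_k$ is an open condition, we allow one strict inequality $\varepsilon>0$. Fixing $\varepsilon$ gives the customary numerical tolerance.

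## 3 Patterns of Long Runs

In this section we identify the information on which $\theta\ge r$ depends. The proofs are in Appendix A.

For a literal $\ell\in\{p_k,\neg p_k\}$, let $e^j_{\ell,t}(y)$ be $1$ if $t+j\le H$ and $\ell$ holds throughout $[t,t+j]$, and $0$ otherwise. The first lemma is the standard observation that thresholds commute with minima and maxima.

**Lemma 3.1.** From $\varphi$ one can construct, in time polynomial in $|\varphi|$, $L$ and $H$, a monotone Boolean circuit $f_\varphi$ such that for every integer $j\ge0$,
$$y\in S^\theta_j(\varphi)\iff f_\varphi(e^j(y))=1 .$$
If $\varphi$ is positive, $f_\varphi$ ignores the inputs that belong to negated predicates.

A *run* of a word is a maximal interval on which it is constant. It is *long* if it has at least $r+1$ positions, and *short* otherwise. A *window* is an interval $[t,t+r]\subseteq[0,H]$.

**Definition 3.2 (Pattern).** The pattern of a word in $\{+,-\}^N$ is obtained by overwriting its short runs with stars. Its positive pattern is obtained by also overwriting all remaining minus signs. Let $G_r(N)$ be the number of patterns of length $N$, and $F_r(N)$ the number of positive patterns.

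For $r=2$, the word `+++-+----+` has pattern `+++**----*` and positive pattern `+++*******`.

A signal has one sign word, and hence one pattern, for each predicate. These $L$ patterns determine $e^j(y)$ for all $j\ge r$. Conversely, $e^r(y)$ determines the patterns, because a long run is the union of its windows.

**Lemma 3.3.** Let $\lambda_r>1$ and $\Lambda_r>1$ be defined by
$$\lambda_r^{\,r}(\lambda_r-1)^2=1,\qquad \Lambda_r^{\,r+1}(\Lambda_r-1)^2=\Lambda_r^2+1 .$$

1. For $r\ge1$, the positive patterns are the words over $\{+,*\}$ whose plus runs are long. Moreover $\lambda_r<2$ and $\log F_r(N)=N\log\lambda_r+O_r(1)$.
2. For $r\ge2$, the patterns are the words over $\{+,-,*\}$ whose plus and minus runs are long and which contain neither `+*-` nor `-*+`. Moreover $\Lambda_r<2$ and $\log G_r(N)=N\log\Lambda_r+O_r(1)$.
3. As $r\to\infty$, both $\log\lambda_r$ and $\log\Lambda_r$ equal $(2+o(1))\log r/r$.

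Divide the starting times $[0,H-r]$ of the windows into consecutive *blocks* of $r+1$ times, the last possibly shorter. There are $\lfloor (H+1)/(r+1)\rfloor$ blocks.

**Lemma 3.4.** Fix a predicate $p_k$ and a block. The times $t$ in the block with $e^r_{p_k,t}(y)=1$ or $e^r_{\neg p_k,t}(y)=1$ form a possibly empty interval, and the literal is the same at all of them. Consequently,
$$G_r(H+1)\le(r+2)^{2\lfloor (H+1)/(r+1)\rfloor}.$$

## 4 Lower Bounds on the Number of Integer Variables

In this section $1\le r\le H$, and every formula that we construct has size polynomial in $L$ and $H$. The proofs are in Appendix B.

### 4.1 Synchronous Temporal Robustness

**Theorem 4.1.** Let $n:=L(H-r+1)$. There is a positive formula $\varphi$ such that every encoding of a set $S$ with $S^\eta_r(\varphi)\subseteq S\subseteq S_0(\varphi)$ has at least
$$n-\log(n+1)$$
integer variables. The bound remains true if $S$ is only required to contain the signals that satisfy $\varphi$ under all independent left shifts of the predicates by $\tau_1,\dots,\tau_L\in[0,r]$.

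The last sentence shows that exact tolerance to asynchronous shifts obeys the same lower bound as $\eta$. The savings for $\theta$ below come from the conservativeness of its recursive definition.

### 4.2 Asynchronous Temporal Robustness

**Theorem 4.2.**

1. There is a positive formula $\varphi$ such that every encoding of $S^\theta_r(\varphi)$ has at least $L\log F_r(H+1)-\log(LH+1)$ integer variables.
2. If $r\ge4$, there is a formula $\varphi$ such that every encoding of $S^\theta_r(\varphi)$ has at least $L\log G_r(H+1)-2\log(LH+1)$ integer variables.

The proof constructs many robust signals whose pairwise midpoints are not robust. With negations this is delicate, since averaging can lengthen a run of one sign while it shortens a run of the other. We handle it by choosing a sparse representative of each pattern and three different amplitudes.

One might hope to save variables by letting the encoding accept some signals whose robustness is only $s<r$. The next theorem limits this saving.

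**Theorem 4.3.** Let $0\le s\le r$. There is a positive formula $\varphi$ such that every encoding of a set $S$ with $S^\theta_r(\varphi)\subseteq S\subseteq S^\theta_s(\varphi)$ has at least
$$(1-o(1))\,\frac{LH}{r}\,\log\frac{r^2}{r-s+1}$$
integer variables. Here $r\to\infty$ and $H/r\to\infty$, uniformly in $L$ and $s$.

**Remark 4.4.** These bounds persist in the presence of dynamics. Suppose the predicate values at times $1,\dots,H$ can be steered to every point of some neighborhood of zero. An example is $L$ integrators that start on the predicate boundaries, in the interior of $X$, with any positive symmetric input bound. Replace $\varphi$ by $\bigcirc^1\varphi$ and scale down the signals used in the proofs. The bounds then hold for the feasible set of Problem 1, with $H-1\ge r$ in place of $H$.

## 5 Matching MILP Encodings

We give two encodings. The first matches Theorem 4.2. The second is simpler and matches Theorem 4.3. The proofs are in Appendix C.

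### 5.1 The Pattern Encoding

Here the binary variables hold the index of a tuple of patterns, and linear constraints decode it.

**Theorem 5.1.** The set $S^\theta_r(\varphi)$ has a compact MILP encoding with

1. $\lceil L\log F_r(H+1)\rceil$ binary variables if $\varphi$ is positive and $r\ge1$;
2. $\lceil L\log G_r(H+1)\rceil$ binary variables if $\varphi$ is arbitrary and $r\ge2$.

For every $\varphi$ and $r$, both $S^\theta_r(\varphi)$ and $S^\eta_r(\varphi)$ have compact MILP encodings with $L(H+1)$ binary variables. In all cases the objective of Problem 1 needs no further integer variables.

### 5.2 The Block Encoding

By Lemma 3.4, each block is described by a sign and two endpoints. Let $0\le s\le r$, and put $g:=r-s+1$ and $Q:=\lceil(r+1)/g\rceil$. For every predicate $p_k$ and every block, with first time $t_0$, introduce a binary variable $\xi$ and two continuous vectors
$$(\alpha_0,\dots,\alpha_{r+1}),\qquad(\beta_1,\dots,\beta_Q).$$
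Force both to be standard unit vectors by the logarithmic construction of Lemma F.3.

For each time $t=t_0+i$ of the block, define
$$w_i:=\Big(\sum_{a\le i}\alpha_a\Big)\wedge\Big(\sum_{c:\,cg>i}\beta_c\Big),\qquad z_{p_k,t}:=\xi\wedge w_i,\qquad z_{\neg p_k,t}:=(1-\xi)\wedge w_i. \tag{2}$$
With one common variable $0<\varepsilon\le1$, impose
$$z_{p_k,t}-1\ \le\ y_{k,t'}\ \le\ 2(1-z_{\neg p_k,t})-\varepsilon\qquad\text{for all }t'\in[t,t+s]. \tag{3}$$
Finally, set $z_{\ell,t}:=0$ for $t>H-r$ and require $f_\varphi(z)=1$. All Boolean operations use only continuous variables, by Lemma F.2.

**Theorem 5.2.** For every formula $\varphi$, this compact MILP encodes a set $S$ with $S^\theta_r(\varphi)\subseteq S\subseteq S^\theta_s(\varphi)$. In particular, it is exact for $s=r$. Its number of binary variables is
$$L\Big\lfloor\frac{H+1}{r+1}\Big\rfloor\big(\lceil\log(r+2)\rceil+\lceil\log Q\rceil+1\big).$$

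Thus Theorem 4.3 is asymptotically tight for every $s$. The cost falls from about $2LH\log r/r$ at $s=r$ to half of that at $s=0$.

### 5.3 Comparison of the Two Notions

Lemma 3.3 and the five preceding theorems give the following.

**Corollary 5.3.** For fixed $r\ge1$ and $H\to\infty$, uniformly in $L$,
$$\frac{D_\eta}{LH}\to1,\qquad\frac{D^{\rm pos}_\eta}{LH}\to1,\qquad \frac{D^{\rm pos}_\theta}{LH}\to\log\lambda_r,\qquad\text{and, if }r\ge4,\quad\frac{D_\theta}{LH}\to\log\Lambda_r .$$
If $r\to\infty$ and $H/r\to\infty$, then $D_\theta/D_\eta=(2+o(1))\log r/r$.

*Table 1. Optimal number of integer variables per predicate and time step, rounded.*

| | $r=4$ | $r=10$ | $r=100$ |
|---|---|---|---|
| Synchronous | 1 | 1 | 1 |
| Asynchronous, all formulas | 0.67 | 0.42 | 0.089 |
| Asynchronous, positive formulas | 0.55 | 0.36 | 0.082 |

The gap is exponential when the sampling is refined for a fixed mission. If $L$ and $H/r\ge2$ stay fixed while $H$ grows, Theorems 5.2 and 4.1 give $D_\theta=O(\log H)$ and $D_\eta=\Omega(H)$.

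## 6 Running Time of Temporally Robust Control Synthesis

We now show that the separation is not specific to mixed-integer programming. All data are rational, and "poly" denotes a polynomial in the input size and $H$. The proofs are in Appendix D.

**Theorem 6.1.** Problem 1 with $\vartheta=\eta$ can be solved in time $2^{L(H+1)}\cdot\mathrm{poly}$.

For $\vartheta=\theta$, let $\rho$ be the optimal value capped at $H$, or $\rho:=r$ if the problem is infeasible. Then Problem 1 can be solved in time
$$G_\rho(H+1)^L\cdot\mathrm{poly}\ \le\ (\rho+2)^{2L\lfloor(H+1)/(\rho+1)\rfloor}\cdot\mathrm{poly}.$$
For positive formulas, $G_\rho$ can be replaced by $F_\rho\le F_r$.

The algorithm does not need to know $\rho$. It is therefore polynomial whenever $L$ and $H/\rho$ are bounded, even if the designer requests only $r=1$, as in the experiments of [1].

The Strong Exponential Time Hypothesis (SETH) [19] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

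**Theorem 6.2.** The following hold already for positive formulas and systems of dimension $L+1$.

1. For $L=1$ and $H=3r$, it is NP-hard to distinguish instances in which some trajectory has $\eta_\varphi\ge r$ from instances in which no trajectory satisfies $\varphi$.
2. Fix $L,r\ge1$ and $\epsilon>0$, and assume SETH. Feasibility of Problem 1 cannot be decided in time $2^{(1-\epsilon)LH}\cdot\mathrm{poly}$ for $\vartheta=\eta$, nor in time $2^{(\log\lambda_r-\epsilon)LH}\cdot\mathrm{poly}$ for $\vartheta=\theta$.

By Theorem 6.1 and Lemma 3.3, both exponents in item 2 are tight for positive formulas.

## 7 Case Study: Two-Agent Surveillance

The formulas in Section 4 were designed to be hard. The reversal also occurs for $\varphi_{\rm sur}$ from Example 1, which has the form of the surveillance task in [1, Section 7.3] with one predicate per agent. The proof is in Appendix E.

**Proposition 7.1.** For $1\le r\le H$, the least number of integer variables in an encoding of $S^\eta_r(\varphi_{\rm sur})$ is exactly $H+1$. For $S^\theta_r(\varphi_{\rm sur})$ it is exactly
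$$\Big\lceil\log\Big(2\sum_{j=0}^{\lfloor H/(r+1)\rfloor}\binom{H-jr}{j}\Big)\Big\rceil .$$

*Table 2. Least number of integer variables for $\varphi_{\rm sur}$. The last three columns describe one mission at three sampling rates.*

| $(H,r)$ | $(50,4)$ | $(50,10)$ | $(500,100)$ | $(5000,1000)$ |
|---|---|---|---|---|
| Synchronous | 51 | 51 | 501 | 5001 |
| Asynchronous | 21 | 12 | 24 | 37 |

## 8 Conclusions and Future Work

For long horizons and worst-case formulas, synchronous robustness needs one integer variable per predicate and time step. Asynchronous robustness needs only a fraction of that, which tends to zero as the required margin grows. The trade-off observed in [1] is thus a property of the two encodings used there.

We have not measured solver times, which also depend on the strength of the linear relaxation. Two constants remain open for formulas with negations. One is the variable count for $r\le3$. The other is the exponent of the running time, which under SETH lies between $\log\lambda_r$ and $\log\Lambda_r$ for $r\ge2$.

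## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Unroll (1) over subformulas and times, and push the minus signs to the leaves. This gives a circuit of polynomial size with minimum and maximum gates that computes $\theta_\varphi(y,0)$. Its leaves are the values $\pm\theta_{p_k}(y,t)$ and the constants $\pm\theta_\top$. The same circuit with $\chi$ at the leaves computes $\chi_\varphi(y,0)$.

To obtain $f_\varphi$, replace minimum by AND, maximum by OR, and the two constants by $1$ and $0$. For $j\ge1$, we have $\theta_{p_k}(y,t)\ge j$ exactly when $e^j_{p_k,t}(y)=1$, and $-\theta_{p_k}(y,t)\ge j$ exactly when $e^j_{\neg p_k,t}(y)=1$. Comparing every gate with $j$ proves the claim for $j\ge1$. Comparing every gate of the $\chi$-circuit with $1$ proves it for $j=0$. A positive formula produces no leaf $-\theta_{p_k}$. ∎

Since $e^{H+1}(y)=0$ for all $y$, the value $\theta_\varphi(y,0)$ is either $+\infty$ for all signals or at most $H$ for all signals. Capping it at $H$ therefore does not change the maximizers in Problem 1.

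### A.2 Proof of Lemma 3.3

The description of the positive patterns follows by replacing stars with minus signs.

In item 2 the conditions are necessary, since the sign hidden in `+*-` or `-*+` would extend one of the neighboring long runs. For sufficiency, we must fill each run of stars with short runs of signs, so that its first and last signs are opposite to the adjacent long runs, where these exist. Use an alternating word, with its first letter doubled if parity requires it. This is possible except for a single star between opposite signs. The inserted runs have length at most $2\le r$, so they are short.

For the counts, let $Z=1/(1-z)$ and $R=z^{r+1}/(1-z)$ be the generating functions of a string of stars and of a long run. Let $K$ count the ways to pass from one long run to the next. For positive patterns, $K=z/(1-z)$. For patterns, the next run has either the same sign after at least one star, or the opposite sign after zero or at least two stars. Hence
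$$K=\frac z{1-z}+1+\frac{z^2}{1-z}=\frac{1+z^2}{1-z}.$$
The generating functions of $F_r$ and $G_r$ are
$$Z+\frac{c\,Z^2R}{1-RK},$$
with $c=1$ and $c=2$ respectively.

The series $RK$ has nonnegative coefficients, all positive from some index on, and increases from $0$ to $\infty$ for $0<z<1$. So $1-RK$ has a simple zero $z_0\in(0,1)$ and no other zero in $|z|\le z_0$. The coefficients of the generating function are therefore asymptotic to a positive multiple of $z_0^{-N}$.

The equation $RK=1$ reads $z^{r+2}=(1-z)^2$ in the first case and $z^{r+1}(1+z^2)=(1-z)^2$ in the second. Thus $1/z_0$ is $\lambda_r$ or $\Lambda_r$. At $z=1/2$, the value of $RK$ is $2^{-r}$ or $5\cdot2^{-r-1}$. This is below $1$ in the stated ranges, so $z_0>1/2$.

Finally, write $z_0=e^{-a}$ with $0<a<\ln2$. Both equations give $ra=2\ln(1/a)+O(1)$, and hence $a=(2+o(1))\ln r/r$. ∎

### A.3 Proof of Lemma 3.4

Two windows that start in the same block overlap. If $p_k$ is constant on both, it is constant on their union, which contains every window starting between them. This proves the first claim. A block thus has at most $1+2\binom{r+2}2\le(r+2)^2$ possible states, and the states of all blocks determine the pattern. ∎

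## B Proofs of Section 4

For a set $P$ of pairs $(k,t)$, let $y^P$ equal $1/2$ on $P$ and $-1$ elsewhere. Then
$$\tfrac12\big(y^P+y^{P'}\big)\text{ is nonnegative exactly on }P\cap P'. \tag{4}$$
We write $\mathrm{Th}_m$ for the monotone formula of Lemma F.4, which says that at least $m$ of its arguments hold.

### B.1 Proof of Theorem 4.1

Let $I:=[1,L]\times[0,H-r]$ and $m:=\lceil n/2\rceil$, and put
$$\varphi:=\mathrm{Th}_m\big(\bigcirc^tp_k:(k,t)\in I\big).$$
Consider the signals $y^P$ for which $P$ contains exactly $m$ elements of $I$ and all pairs with $t>H-r$.

After $p_k$ is shifted left by $\tau_k\le r$, the formula reads it on $[\tau_k,H-r+\tau_k]$. Each unit increase of $\tau_k$ gains a true sample and loses at most one. So $y^P$ satisfies $\varphi$ under all these shifts, and in particular $y^P\in S^\eta_r(\varphi)$.

By (4), the midpoint of two distinct such signals has fewer than $m$ true samples in $I$, so it violates $\varphi$. Lemma F.1 gives $2^d\ge\binom nm\ge2^n/(n+1)$. ∎

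### B.2 Proof of Theorem 4.2

Let $I$ be as above. Let $E_+(y)\subseteq I$ and $E_-(y)\subseteq I$ consist of the pairs $(k,t)$ such that $p_k$, respectively $\neg p_k$, holds throughout $[t,t+r]$. Each has at most $LH$ elements.

**Item 1.** For each $L$-tuple of positive patterns take the signal $y^P$, where $P$ is the set of plus positions. Distinct tuples give distinct sets $E_+$. For some $m$, at least $F_r(H+1)^L/(LH+1)$ of these signals have $|E_+|=m$. By Lemma 3.1, they lie in $S^\theta_r(\varphi)$ for
$$\varphi:=\mathrm{Th}_m\big(\bigcirc^tp_k:(k,t)\in I\big).$$
By (4), the set $E_+$ of a midpoint is the intersection of two distinct $m$-element sets. So the midpoint is not in $S^\theta_r(\varphi)$, and Lemma F.1 applies.

**Item 2.** For each pattern, fix a sign word that has this pattern and as few minus signs as possible. Call a minus sign *hidden* if it lies in a short run, and *visible* otherwise.

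*Claim 1. A window contains at most two hidden minus signs.*

Suppose it contains three, at $t_1<t_2<t_3$, and change the sign at $t_2$ to plus. The short minus run at $t_2$ shrinks, splits or disappears. The new plus run through $t_2$ lies strictly between $t_1$ and $t_3$. It is therefore short, and so were any plus runs that it absorbed. No other run changes. The pattern is unchanged, which contradicts minimality.

Now turn each chosen word into a row of a signal by assigning
$$\text{plus}\mapsto\tfrac12,\qquad\text{visible minus}\mapsto-\tfrac14,\qquad\text{hidden minus}\mapsto-1 .$$
The midpoint of two rows is negative exactly at positions of the following two types:

- Type I: both rows have a visible minus.
- Type II: at least one row has a hidden minus.

*Claim 2. If the midpoint of two rows is negative throughout a window, then so are both rows.*

Positions of types I and II cannot be adjacent, because one row would then have a visible and a hidden minus in the same run. So all positions of the window have the same type. By Claim 1, at most four have type II. The window has $r+1\ge5$ positions, so all have type I.

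*Claim 3. If two rows have the same visible minus positions, their midpoint is nonnegative exactly where both rows are.*

This holds because the pair of values $\frac12$ and $-\frac14$ does not occur.

Form one signal from each $L$-tuple of patterns. Distinct tuples give distinct pairs $(E_+,E_-)$. For some $m_+$ and $m_-$, a family $T$ of at least $G_r(H+1)^L/(LH+1)^2$ of these signals has $|E_+|=m_+$ and $|E_-|=m_-$. Let
$$\varphi:=\mathrm{Th}_{m_+}\big(\bigcirc^tp_k:(k,t)\in I\big)\ \wedge\ \mathrm{Th}_{m_-}\big(\bigcirc^t\neg p_k:(k,t)\in I\big).$$
By Lemma 3.1, $S^\theta_r(\varphi)$ consists of the signals with $|E_+|\ge m_+$ and $|E_-|\ge m_-$. In particular it contains $T$.

Let $\bar y$ be the midpoint of distinct $y,y'\in T$.

**Case $E_-(y)\ne E_-(y')$.** By Claim 2, $E_-(\bar y)\subseteq E_-(y)\cap E_-(y')$, which has fewer than $m_-$ elements.

**Case $E_-(y)=E_-(y')$.** The visible minus positions are the union of the negative windows, so they agree in every row. By Claim 3, $E_+(\bar y)=E_+(y)\cap E_+(y')$. These two sets differ, so their intersection has fewer than $m_+$ elements.

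In both cases $\bar y\notin S^\theta_r(\varphi)$, and Lemma F.1 completes the proof. ∎

### B.3 Proof of Theorem 4.3

Assume $r\ge2$, and put
$$g:=r-s+1,\qquad h:=\lceil r/\log r\rceil,\qquad h':=\lceil h/g\rceil .$$
For each predicate, choose $\lfloor(H+1)/(2h+r)\rfloor$ disjoint time slots of length $2h+r$. Let $J$ be the total number of slots.

A slot starting at $t_0$ has *left probes* $t_0+i$ for $i\in[0,h-1]$, and *right probes* $t_0+h+ig$ for $i\in[0,h'-1]$. Since $(h'-1)g\le h-1$, the window starting at any probe lies inside the slot.

In each slot, independently choose $a\in[0,h-1]$ and $c\in[0,h'-1]$. Within the slot, make the predicate true exactly on
$$[\,t_0+a,\ t_0+h+cg+r\,].$$
Make it false outside the slots. This defines $(hh')^J$ signals $y^P$.

For $j\in\{s,r\}$, call a probe $t$ *active* if its predicate holds throughout $[t,t+j]$. A left probe is active exactly when $i\ge a$. A right probe is active exactly when $i\le c$, because $(c+1)g+s=cg+r+1$. So the active set is the same for $j=s$ and $j=r$, and it determines all the choices.

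For some $m$, at least $(hh')^J/(L(H+1))$ signals have exactly $m$ active probes. Let $\varphi$ be $\mathrm{Th}_m$ applied to the formulas $\bigcirc^tp_k$ of all probes. These signals lie in $S^\theta_r(\varphi)$.

By (4), the midpoint of two of them has as its active set, at level $s$, the intersection of two distinct $m$-element sets. So it lies outside $S^\theta_s(\varphi)$. Lemma F.1 gives
$$d\ge J\log(hh')-\log\big(L(H+1)\big).$$
Here $J=(1-o(1))LH/r$ and $\log(hh')\ge\log(r^2/g)-2\log\log r$. Moreover, $\log(r^2/g)\ge\log r-1$ and $\log(L(H+1))=o((LH/r)\log r)$. The claimed bound follows. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

Use positive patterns in item 1 and patterns in item 2, and let $M$ be their number. By Lemma 3.3, they are recognized by a deterministic automaton with $O(r)$ states. It stores the current letter, the current run length capped at $r+1$, and the last sign seen.

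Dynamic programming on this automaton counts the completions of any prefix. The pattern with a given lexicographic index can therefore be computed letter by letter in polynomial time [17].

Let $d:=\lceil L\log M\rceil$. Read $\zeta\in\{0,1\}^d$ as an integer modulo $M^L$, and decode its $L$ digits in base $M$. This maps $\{0,1\}^d$ onto the $L$-tuples $\pi$ of patterns. Since the map is computable in polynomial time, a Boolean circuit for it can be constructed in polynomial time.

Let the outputs $z^\pm_{k,t}$ indicate that $\pi_{k,t}=\pm$. Define $e^j(\pi)$ as for signals, with a star satisfying neither literal, and extend the circuit to compute $v_j:=f_\varphi(e^j(\pi))$ for $j\in[r,H]$. Encode the circuit by Lemma F.2, and add
$$v_r=1,\qquad z^+_{k,t}-1\le y_{k,t}\le2(1-z^-_{k,t})-\varepsilon,\qquad0<\varepsilon\le1 .$$
Take $V:=r+\sum_{j>r}v_j$ as the objective. By monotonicity, $V$ is the largest $j\le H$ with $v_j=1$.

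In any feasible solution, $y$ agrees with $\pi$ outside the stars. Thus $e^j(y)\ge e^j(\pi)$, and Lemma 3.1 gives $\theta_\varphi(y,0)\ge V\ge r$.

Conversely, given $y\in S^\theta_r(\varphi)$, let $\pi$ be its own tuple and take $\varepsilon$ small. For every $j\ge r$, the vectors $e^j(y)$ and $e^j(\pi)$ agree on all inputs that $f_\varphi$ reads. The solution is therefore feasible, with $V=\min(\theta_\varphi(y,0),H)$.

For the count $L(H+1)$, let $\zeta$ list all the signs, as in [1, 5]. Both robustness values are polynomial-time functions of the signs, so the same construction applies. ∎

### C.2 Proof of Theorem 5.2

The count follows from Lemma F.3. In any feasible solution $z$ is binary, and (3) gives $z\le e^s(y)$. Since $f_\varphi(z)=1$ and $f_\varphi$ is monotone, $y\in S^\theta_s(\varphi)$.

Conversely, let $y\in S^\theta_r(\varphi)$, and consider one predicate and one block. If the interval of Lemma 3.4 is empty, set $\alpha_{r+1}=1$ and choose $\xi$ and $\beta$ arbitrarily. Then every $w_i$ is zero.

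Otherwise write the interval as $t_0+[a,b]$, and let $\xi$ select its literal. Set $\alpha_a=1$ and $\beta_c=1$ for $c:=\lfloor b/g\rfloor+1\le Q$. Then $w_i=1$ exactly for $a\le i\le cg-1$, where
$$b\le cg-1\le b+r-s.$$
The literal holds throughout $t_0+[a,b+r]$. Hence $e^r(y)\le z\le e^s(y)$. The first inequality gives $f_\varphi(z)=1$, and the second gives (3) for small $\varepsilon$. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

One linear program decides whether some trajectory has prescribed signs at prescribed positions: maximize a common slack in the strict inequalities. For $\eta$, run it on all $2^{L(H+1)}$ sign arrays and keep the best feasible one.

For $\theta$, take $j=H,H-1,\dots,r$ in turn. List all $L$-tuples $\pi$ of patterns for margin $j$, using positive patterns if $\varphi$ is positive. For each tuple with $f_\varphi(e^j(\pi))=1$, test whether a trajectory agrees with it outside the stars. As in Appendix C.1, some test succeeds exactly when a trajectory with $\theta_\varphi\ge j$ exists. Stop at the first success.

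The lists come from the decoder of Appendix C.1, except for general patterns with $j=1$. There a pattern determines its sign word, apart from the two alternating words, so one can list the sign words directly.

The pattern for margin $j$ determines the pattern for margin $j+1$. Hence $F_j$ and $G_j$ are nonincreasing in $j$, and the last round, $j=\rho$, has the longest list. Lemma 3.4 gives the explicit bound. ∎

### D.2 Proof of Theorem 6.2

**The system.** Take $L$ actuators that share a budget $E$:
$$x^{(k)}_{t+1}=u^{(k)}_t,\qquad c_{t+1}=c_t-\sum_ku^{(k)}_t,\qquad 0\le x_t^{(k)},u^{(k)}_t\le1,\qquad0\le c_t\le E .$$
Let $x_0^{(k)}=0$, $c_0=E$ and $p_k:=(x^{(k)}-1\ge0)$. All predicates are false at time $0$. The possible sets of true pairs $(k,t)$ are exactly the sets of at most $E$ pairs with $t\ge1$.

**Codes.** A *$q$-code* of length $N$ and dimension $b\ge1$ assigns distinct sets $W_\alpha\subseteq[0,N-1]$ to the strings $\alpha\in\{0,1\}^b$. These sets have a common size $m$, and each is a union of intervals of $q+1$ points.

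Taking the most frequent size shows that $r$-codes exist with $b=\lfloor\log(F_r(N)/(N+1))\rfloor$ for large $N$. Likewise, $0$-codes exist with $b=\lfloor N-\log(N+1)\rfloor$. As $N\to\infty$, the ratio $b/N$ tends to $\log\lambda_r$ and to $1$ respectively.

**The formula.** Fix a $q$-code and an offset $t_0$. Given a CNF formula $\Phi$ on $n$ variables, put $J:=\lceil n/(Lb)\rceil$. After adding dummy variables, split the variables into groups of size $b$, indexed by $(k,j)\in[1,L]\times[0,J-1]$. Define
$$\gamma_{k,j,\alpha}:=\bigwedge_{t:\,[t,t+q]\subseteq W_\alpha}\bigcirc^{t_0+jN+t}p_k,$$
$$\psi:=\bigwedge_{k,j}\bigvee_\alpha\gamma_{k,j,\alpha}\ \wedge\bigwedge_{\text{clauses }\Gamma}\ \bigvee_{(k,j,\alpha)\models\Gamma}\gamma_{k,j,\alpha}.$$
Here $(k,j,\alpha)\models\Gamma$ means that assigning $\alpha$ to group $(k,j)$ makes some literal of $\Gamma$ true. The formula $\psi$ is positive, has polynomial size for a fixed code, and has length at most $t_0+JN-1-q$.

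By Lemma 3.1, membership in $S^\theta_q(\psi)$ is evaluated by reading $\gamma_{k,j,\alpha}$ as "$p_k$ holds on $t_0+jN+W_\alpha$". Suppose at most $LJm$ pairs with $t\ge t_0$ are true. The first conjunct of $\psi$ then forces the true times of each group to be exactly one set $W_\alpha$. The second conjunct says that the resulting assignment satisfies $\Phi$. Conversely, a satisfying assignment gives a signal in $S^\theta_q(\psi)$ with exactly $LJm$ true pairs.

**Asynchronous case.** Take $q=r$, $t_0=1$, $H=JN$, $E=LJm$ and $\varphi=\psi$. Problem 1 is feasible exactly when $\Phi$ is satisfiable.

**Synchronous case.** Take $q=0$, $t_0=r+1$, $H=JN+2r$, $E=LJm+r$ and
$$\varphi:=p_1\vee\big(\Box_{[1,r]}p_1\wedge\psi\big),$$
so that $\operatorname{len}(\varphi)\le H-r$.

If $\Phi$ is satisfiable, use the signal above and also make $p_1$ true on $[1,r]$. Then $\varphi$ holds at time $0$ by its second disjunct and at times $1,\dots,r$ by its first. So $\eta_\varphi\ge r$.

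If any trajectory satisfies $\varphi$ at time $0$, it satisfies the second disjunct. This leaves at most $LJm$ true pairs for $\psi$, so $\Phi$ is satisfiable.

**Item 1.** Take $L=1$, the $0$-code $W_0=\{0\}$, $W_1=\{1\}$ of length $2$, and $r=2n$. Then $H=6n=3r$.

**Item 2.** For fixed $L$, $r$ and code, both reductions have $LH=(N/b)n+O(1)$. Let $\kappa=1$ in the synchronous case and $\kappa=\log\lambda_r$ in the asynchronous case. Choose $N$ so large that $(\kappa-\epsilon)N/b<1$. An algorithm with running time $2^{(\kappa-\epsilon)LH}\cdot\mathrm{poly}$ would then decide $\Phi$ in time $2^{(1-\delta)n}\cdot\mathrm{poly}$, with $\delta>0$ independent of the clause width. This contradicts SETH. ∎

## E Proof of Proposition 7.1

Membership in either set depends monotonically on the pair $(P_1,P_2)$ of sets of times at which $p_1$ and $p_2$ hold. Suppose there are $M$ inclusion-minimal feasible pairs.

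Lemma F.3 selects one of them with $\lceil\log M\rceil$ binary variables, and linear constraints then enforce it. Conversely, the intersection of two distinct minimal pairs is infeasible. By (4) and Lemma F.1, $\lceil\log M\rceil$ integer variables are also necessary. It remains to find $M$.

**Synchronous case.** The condition is $P_1\cup P_2=[0,H]$, so $M=2^{H+1}$.

**Asynchronous case.** The condition is that every window lies in $P_1$ or in $P_2$. For a word $v\in\{1,2\}^{[0,H-r]}$, call $t$ a *switch* if $v_t\ne v_{t-1}$. Call $v$ a *schedule* if its switches are at least $r+1$ apart. A schedule defines the feasible pair
$$P_k(v):=\bigcup_{t:\,v_t=k}[t,t+r].$$

Every feasible pair contains a pair of this form. To see this, choose $v$ with $[t,t+r]\subseteq P_{v_t}$ for all $t$, and with the fewest switches. Suppose consecutive switches $t<t'$ satisfy $t'-t\le r$. The windows starting at $t-1$ and $t'$ have the same label, and together they cover $[t-1,t'+r]$. Giving that label to $[t,t'-1]$ removes two switches, a contradiction. So $v$ is a schedule.

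Distinct schedules give incomparable pairs. Indeed, a run $[a,b]$ of the letter $k$ contributes $[a,b+r]$ to $P_k(v)$, and the next run of $k$ starts no earlier than $b+r+2$. Hence $[t,t+r]\subseteq P_k(v)$ only if $v_t=k$.

So $M$ is the number of schedules. There are two choices of $v_0$, and $\binom{H-jr}j$ ways to place $j$ switches in $[1,H-r]$ at mutual distance at least $r+1$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Midpoint lemma [14]).** Let $T\subseteq S$, and suppose that no midpoint of two distinct points of $T$ lies in $S$. Then every encoding of $S$ has $d\ge\log|T|$ integer variables.

*Proof.* Lift each point of $T$ to a point of $C$ with integral $\zeta$. If $|T|>2^d$, two of these integer vectors agree modulo $2$. The midpoint of the two lifts lies in $C$ and has integral $\zeta$, so it projects into $S$. This is a contradiction. ∎

**Lemma F.2 (Boolean operations; cf. [5]).** For $a,b\in\{0,1\}$, the constraints $v\ge0$, $v\ge a+b-1$, $v\le a$ and $v\le b$ have the unique real solution $v=a\wedge b$. Together with $\neg a=1-a$, they encode any Boolean circuit with binary inputs using only continuous gate variables.

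**Lemma F.3 (Logarithmic selection [8]).** Let $c_1,\dots,c_M$ be distinct points of $\{0,1\}^d$, where $d=\lceil\log M\rceil$. The constraints
$$\alpha\ge0,\qquad\sum_i\alpha_i=1,\qquad\sum_i\alpha_ic_i=\zeta\in\{0,1\}^d$$
are solvable for $\zeta$ exactly when $\alpha$ is a standard unit vector.

*Proof.* Every vertex of the cube is an extreme point. ∎

**Lemma F.4 (Threshold formulas [18]).** For $0\le m\le n$, the function "at least $m$ of the $n$ inputs are true" has a formula $\mathrm{Th}_m$ over $\top,\wedge,\vee$ of size polynomial in $n$.

Valiant proves this for majority, and the other thresholds follow by fixing inputs. We use it only to bound the size of the formulas in Section 4.
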